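# Learning Fourier Sparse Set Functions Non-adaptively: A Threshold at Degree log k

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact recovery of a set function on $n$ elements that has at most $k$ nonzero Fourier coefficients, all of degree at most $d$. Amrollahi, Zandieh, Kapralov and Krause solved this problem with $O(kd\log n)$ non-adaptive samples. For every fixed $\varepsilon>0$ and all $d\le(1-\varepsilon)\log_2k$, we reduce the number of samples to
$$O\!\left(\frac{kd\log n}{\log k}+kd\log 2d\right).$$
The algorithm remains non-adaptive, allows arbitrary supports and real coefficients, and meets the earlier runtime bound. Its sample complexity is optimal when $n\ge k^{2\log 2d}$, even among adaptive algorithms. The range of degrees is essentially the largest possible: for $d\ge(1+\varepsilon)\log_2k$, every non-adaptive algorithm needs $\Omega(kd\log(2n/d))$ samples.

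## 1 Introduction

How many values of a set function are needed to learn it, if all the sets must be chosen before any value is seen? Can each observation be made to reveal many bits? We consider these questions for functions with $k$ Fourier coefficients of degree at most $d$. Examples are cut functions of graphs and hypergraphs, and sums of shallow decision trees.

Describing the support of such a function takes about $kd\log n$ bits. A sample of a function with unit coefficients carries at most $\log(k+1)$ bits, which suggests a target of $kd\log n/\log k$ samples. Sparse Fourier algorithms miss this target because they isolate a frequency and then read one sign at a time.

**Related work** Stobbe and Krause [16] learn these functions by compressive sensing, in time $n^{\Omega(d)}$. The closest work is that of Amrollahi et al. [1, Theorem 2]. Their non-adaptive algorithm ExactSHT succeeds with probability $9/10$, using $O(kd\log n)$ samples and $O(kn\log^2k\log n\log 2d)$ time. The recent non-adaptive transform of Cheraghchi and Lyu [5] handles noise and more general groups, but does not exploit the degree. In the AND basis, Erginbas et al. [8] use $O(kd\log(n/d))$ adaptive samples under a non-cancellation assumption.

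A second line of work comes from combinatorial search and concerns constant $d$. Choi, Jung and Kim [7] give an adaptive algorithm with $O(k\log n)$ samples. Choi [6] learns weighted graphs adaptively in polynomial time from $O(k\log n/\log k)$ samples. Bshouty and Mazzawi [3] prove that one fixed set of $O_d(k\log n/\log k)$ samples determines every weighted hypergraph of rank $d$. They give no efficient decoder, and their hidden factor is at least exponential in $d$.

**Our results** We give a non-adaptive algorithm with $O(kd(\log n/\log k+\log 2d))$ samples for all $d\le(1-\varepsilon)\log k$. This saves a factor $\Omega(\min\{\log k,\log n/\log 2d\})$ over [1], within the same runtime bound. Compared with [3], which gives a simultaneous guarantee for all inputs, we recover each input with probability $9/10$. In exchange, the dependence on $d$ becomes nearly linear and the runtime is nearly linear in $kn$. The degree condition holds, for example, for a sum of $T$ decision trees of depth $d$ with the usual sparsity bound $k=T4^d$.

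We also prove that the bound of [1] is optimal among non-adaptive algorithms when $(1+\varepsilon)\log k\le d\le n^{0.99}$. Thus the non-adaptive sample complexity has a threshold at $d=\log_2k$.

The main idea is to hash the frequencies into large buckets and the coordinates into small groups. On most pairs of a bucket and a group the function is exactly linear, so coin weighing can extract many bits per sample. This fails for coordinates that occur in very many frequencies. We handle those in $O(\log 2d)$ scales, and use the low degree to detect which coordinates are still wrong.

## 2 Problem Statement

We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$ and write $\chi_f(t)=(-1)^{\langle f,t\rangle}$. Logarithms are in base 2. Let $P=\sum_{j\le d}\binom nj$ be the number of possible frequencies. We assume $1\le d\le n$ and $2\le k\le P$.

> **Input:** oracle access to $x=\sum_{f\in S}a_f\chi_f$, where $|S|\le k$, and $a_f\in\mathbb R\setminus\{0\}$ and $|f|\le d$ for all $f\in S$.
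>
> **Output:** the pairs $(f,a_f)$ for $f\in S$. $\qquad(1)$

An algorithm is *non-adaptive* if its sample points depend only on the parameters and its random coins. As in [1], samples are exact and real arithmetic and comparisons have unit cost. Machine words have $O(\log nk)$ bits.

## 3 Algorithm and Analysis

Fix $\varepsilon\in(0,1)$. Hidden constants depend only on $\varepsilon$.

**Theorem 1.** *If $d\le(1-\varepsilon)\log k$, a non-adaptive algorithm solves problem (1) with probability $9/10$ using*
$$O\!\left(kd\left(\frac{\log n}{\log k}+\log 2d\right)\right)$$
*samples. Its runtime is $O(kn\log^2k\log n\log 2d)$. If $n\ge(\log k)^C$ for a suitable constant $C$, the runtime is $O(kn\log k\log n)$.*

Section 4 proves the following lower bounds. Part (a) is the standard counting bound, as in [3, 8].

**Theorem 2.** *Suppose an algorithm solves problem (1) with probability $9/10$ using $Q$ samples.*

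*(a) If $k\le\sqrt P$, then $Q=\Omega(kd\log(n/d)/\log k)$.*

*(b) If the algorithm is non-adaptive and $d\ge(1+\varepsilon)\log k$, then $Q=\Omega(kd\log(2n/d))$.*

**Remark:** By part (a), Theorem 1 is optimal if $n\ge k^{2\log 2d}$. When $k\le\sqrt P$, it is also optimal for constant $d$, and within a factor $O(\log 2d)$ of optimal for all $k\le n^{O(1)}$. We do not know whether this factor is necessary. We also leave open the complexity for $d=(1\pm o(1))\log k$, and we make no claim about noisy samples.

**Parameters.** Put $\delta=\varepsilon/200$ and $C=20/\delta$. If $k$ is bounded by a constant, ExactSHT already satisfies Theorem 1. The same is true if $k$ is large and $n<(\log k)^C$. In that case $k\le(n+1)^d$ forces $d\ge\sqrt{\log k}$, so $\log n=O(\log d)$.

We therefore assume that $k$ is large and $n\ge(\log k)^C$, and then round $k$ up to a power of two. Let $\mu=\min\{n,k\}$. Let $q_0$ be the least power of two with
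$$q_0\ge\max\{\log^3k,\ k^{\delta/(10d)}\}.$$
Define the *scales* $q_j=q_0^{2^j}$, and let $J$ be the largest index with $q_J\le\mu^\delta$. Since $k^{1/d}\le4\mu$, we have $q_0\le\mu^{\delta/2}$. Hence
$$1\le J\le\log(10d),\qquad \mu^{\delta/2}<q_J\le\mu^\delta,\qquad d\le\log k\le q_0^{1/3}.\tag{2}$$
Below, $q$ always denotes one of $q_0,\dots,q_J$, and $o(1)$ refers to $k\to\infty$.

### 3.1 Signal reduction

The tools of this subsection are standard [1, 10]. For a linear map $h:\mathbb F_2^n\to\mathbb F_2^b$ and a shift $w$,
$$x(h^\top t+w)=\sum_{f\in S}a_f\chi_f(w)\chi_{hf}(t).$$
So $2^b$ samples and one fast Hadamard transform give $\sum_{hf=\beta}a_f\chi_f(w)$ for every *bucket* $\beta\in\mathbb F_2^b$. Half the difference between the results for the shifts $0$ and $w$ is
$$\Phi_h(\beta,w)=\sum_{f\in S:\ hf=\beta,\ \langle f,w\rangle=1}a_f.\tag{3}$$
We often use that a uniformly random linear map sends distinct nonzero vectors to pairwise independent uniform vectors.

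A *label map* is a linear map $\lambda:\mathbb F_2^n\to\mathbb F_2^\ell$ that is injective on $S$. The function $x_\lambda(t)=x(\lambda^\top t)$ has the coefficient $a_f$ at the *label* $\lambda f$.

**Lemma 3.** *A function on $\mathbb F_2^\ell$ with at most $s$ nonzero Fourier coefficients can be recovered with probability $49/50$ from $O(s\ell)$ non-adaptive samples, in time $O(s\ell\log^2 2s)$.*

*Proof.* In round $j=0,\dots,\lfloor\log_4s\rfloor$, use a fresh random linear map with between $600s2^{-j}$ and $1200s2^{-j}$ buckets, and the shifts $0,e_1,\dots,e_\ell$. Subtract the current estimate from the bucket sums. For each bucket whose sum at shift $0$ is nonzero, read a frequency from the signs at the other shifts. Add it to the estimate with that sum as its coefficient.

Isolated frequencies of the residual disappear. A bucket containing several frequencies creates at most one new frequency. The new sparsity is therefore at most $3/2$ times the number of colliding frequencies. If the old sparsity is at most $s4^{-j}$, the new one has expectation at most $s8^{-j}/400$. It exceeds $s4^{-j-1}$ with probability at most $2^{-j}/100$. Summing over the rounds gives the failure probability and the costs. ∎

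The samples do not depend on the function. We may therefore apply Lemma 3 to a function minus an estimate found during decoding, by subtracting the estimate from the bucket sums. Taking the majority output of $O(\log k)$ repetitions lowers the failure probability to $k^{-2}$.

### 3.2 Coin weighing

The next lemma combines the triangular weighing designs of Lindström [13] and Bshouty [2] with invertible Bloom lookup tables [9].

**Lemma 4.** *Let $s\ge256$ and $N\ge2$. There is a random family of $O(s(1+\log N/\log s))$ sets $Y\subseteq[N]$ such that any fixed $s$-sparse $z\in\mathbb R^N$ is recovered from the sums $\sum_{i\in Y}z_i$ with probability $1-O(1/s)$. The decoder takes time $O(s^2\log N)$ and always outputs an $s$-sparse vector.*

*Proof.* Let $m$ be the largest even integer with $2^m\le\sqrt s$. Put $L=2^{m/2-1}=\Theta(s^{1/4})$ and $\tau=\lceil4s/2^m\rceil=\Theta(\sqrt s)$. Give each $i\in[N]$ an independent uniform set $A_i\subseteq[m]$ of size at least $m/2$. The indices with $A_i=A$ form *block* $A$. There are at least $2^{m-1}$ blocks. By a Chernoff bound, each contains at most $\tau$ nonzero entries of $z$, except with probability $O(1/s)$.

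*Simulating integer weights.* Given $\omega\in\{0,\dots,L\}^N$, define a set $Y_Z$ for each $Z\subseteq[m]$. Put $i$ in $Y_Z$ if $Z\cap A_i$ is among the first $\omega_i$ subsets of $A_i$ of even size, in a fixed order. There are at least $L$ such subsets. Then
$$\sum_{Z\subseteq A}(-1)^{|Z|}\mathbf 1[i\in Y_Z]=\begin{cases}\omega_i&\text{if }A_i=A,\\0&\text{if }A\not\subseteq A_i.\end{cases}$$
The second case follows by toggling an element of $A\setminus A_i$. We decode the blocks in order of decreasing $|A|$ and subtract each decoded block. When block $A$ is reached, these $2^m$ sums give $\sum_{A_i=A}\omega_iz_i$. The same sums serve every block.

*Decoding a block.* Hash $[N]$ independently and uniformly into each of five tables of $16\tau$ bins. Draw $\theta_1,\dots,\theta_{10}$ uniformly from $\{1,\dots,L\}^N$. For each bin, use the following weight vectors, set to zero outside the bin:

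- the constant $1$;
- each base-$L$ digit of $i-1$;
- each of $\theta_1,\dots,\theta_{10}$.

This gives $O(2^m\tau(1+\log N/\log L))$ sets, as claimed.

Let $z'$ be the part of the block that remains in a bin. If its sum $a$ is nonzero, divide the digit measurements by $a$ and try to read an index $i$. Accept if $\langle\theta_j,z'\rangle=a\theta_j(i)$ for all $j$. On acceptance, subtract $ae_i$ and scan the bins again.

A bin with exactly one nonzero entry is always accepted correctly. Consider the ideal process that accepts only such bins. It is independent of the $\theta_j$ and makes $O(2^m\tau^2)=O(s^{3/2})$ tests. If $z'\ne ae_i$, a test passes with probability at most $L^{-10}=O(s^{-5/2})$. So the real and ideal processes agree with probability $1-O(1/s)$.

The ideal process stalls only if some $j\ge2$ nonzero entries of a block occupy at most $j/2$ bins in every table. In one table, at least $j/2$ of them must then land in a bin taken by an earlier one. This has probability at most $2^j(j/(16\tau))^{j/2}$. A block therefore stalls with probability at most
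$$\sum_{j=2}^\tau\binom\tau j\Big(\frac j{4\tau}\Big)^{5j/2}\le\sum_{j=2}^\tau\Big(\frac e{32}\Big)^j\Big(\frac j\tau\Big)^{3j/2}=O(\tau^{-3}).$$
A union bound over the blocks gives $O(1/s)$.

On arbitrary data, stop each block after $\tau$ acceptances, and output zero if the result is not $s$-sparse. The tests, subtractions and alternating sums take time $O(s^{3/2}\log(Ns))$. ∎

### 3.3 Tagging frequencies

We now apply coin weighing to a function of degree $d$, at a cost linear in $d$.

**Definition 5** (Classes and columns). Let $[n]$ be partitioned into *classes* $V_1,\dots,V_N$, some possibly empty. A frequency $f$ *meets* class $c$ if $|f\cap V_c|$ is odd. The *column* $S_c$ is the set of $f\in S$ that meet $c$. At scale $q$, class $c$ is *light* if $|S_c|\le k/q^8$, and *heavy* otherwise.

Since $\sum_c|S_c|\le kd$,
$$\text{there are at most }dq^8\le q^{10}\text{ heavy classes.}\tag{4}$$

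Write $q=2^v$ and let $R\ge1$ be a constant. A *key* is a string $(\kappa_0,\kappa_1,\dots,\kappa_R)$. Its *prefix* $\kappa_0$ has $\log k-7v$ bits, and every other part has $v$ bits.

**Algorithm 1: Tag**

**input:** a partition, a label map $\lambda$, a scale $q$, and linear *key maps* $\rho_1,\dots,\rho_G$ from labels to keys, where $G=dq^4$.

**output:** a set of *tags* of the form (class, key, value).

1. Assign the classes independently and uniformly to $G$ *groups*.
2. Draw the family of Lemma 4 with $s=7q^2$.
3. For each group $\gamma$ and each $r\in[R]$, let $h_{\gamma,r}f$ be the part $(\kappa_0,\kappa_r)$ of $\rho_\gamma\lambda f$.
4. For each $\gamma,r$ and each set $Y$ of the family, let $w$ be the union of the classes in $Y\cap\gamma$. Compute $\Phi_{h_{\gamma,r}}(\beta,w)$ for all $\beta$.
5. For each *cell* $(\gamma,r,\beta)$, run the decoder of Lemma 4 on these numbers.
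6. Consider each class $c$, with group $\gamma$, and each prefix $\kappa_0$. Suppose that for every $r$, exactly one cell $(\gamma,r,(\kappa_0,\kappa_r))$ reports a nonzero entry at $c$. Then output $(c,(\kappa_0,\dots,\kappa_R),a)$, where $a$ is the entry reported for $r=1$.

For $f\in S_c$ and $c\in\gamma$, the *true tag* of $(c,f)$ is $(c,\rho_\gamma\lambda f,a_f)$. All other tags are *false*.

**Lemma 6.** *Fix the partition and $\lambda$. Suppose each $\rho_\gamma$ is uniformly distributed, and the collection of key maps is independent of lines 1 and 2. The key maps may depend on one another.*

*(a) Let $c$ be light and $f\in S$. The following holds with probability $1-O(1/q)$, where prefixes refer to the key map of the group of $c$. If $f\in S_c$, its true tag is output and is the only tag with class $c$ and the prefix of $f$. If $f\notin S_c$, no tag has this class and prefix.*

*(b) There are at most $7kd$ tags. The expected number of false tags is $O(kd/q)$.*

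*The procedure uses $O(kd(1+\log N/\log q))$ non-adaptive samples.*

*Proof.* For a cell $(\gamma,r,\beta)$, define $z\in\mathbb R^N$ by
$$z_c=\sum_{f\in S_c:\ h_{\gamma,r}f=\beta}a_f\quad\text{for }c\in\gamma,$$
and $z_c=0$ otherwise. Call the cell *correct* if its decoder returns $z$. Consider four conditions:

1. The bucket contains at most $3q^6$ frequencies.
2. These frequencies meet at most $7q^2$ classes of $\gamma$ in total.
3. None of them meets two classes of $\gamma$.
4. The decoder of Lemma 4 succeeds when given the subset sums of $z$.

Under condition 3, the numbers (3) are exactly the subset sums of $z$. So the four conditions imply that the cell is correct.

Fix a cell. Apart from a possible zero label, its bucket size is a sum of pairwise independent indicators, with mean at most $q^6$. By Chebyshev's inequality, condition 1 fails with probability $O(q^{-6})$.

Now fix key maps for which condition 1 holds. The frequencies in the bucket meet at most $3dq^6$ classes, each of which lies in $\gamma$ independently with probability $1/G$. The expected number in $\gamma$ is at most $3q^2$, and it exceeds $6q^2$ with probability $O(q^{-2})$. Condition 3 fails with probability at most $3q^6d^2/G^2=3q^{-2}$. The weighing family is independent of $z$, so given condition 2, condition 4 fails with probability $O(q^{-2})$. Thus a fixed cell is incorrect with probability $O(q^{-2})$.

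(a) Condition on the group $\gamma$ of $c$. The relevant cells are the $Rq$ cells $(\gamma,r,h_{\gamma,r}f+(0,\kappa))$ with $r\in[R]$ and $\kappa\in\mathbb F_2^v$. A frequency $f'\ne f$ lies in such a bucket exactly when $h_{\gamma,r}(f+f')=(0,\kappa)$. These events are pairwise independent over $f'$.

The estimates above therefore apply to each relevant cell, with two changes. Class $c$ adds one to the count in condition 2, which stays at most $6q^2+1\le7q^2$. The estimate for condition 3 covers only pairs of classes other than $c$. A union bound over the cells costs $O(1/q)$.

Since $c$ is light, another member of $S_c$ has the prefix of $f$ with probability at most $(k/q^8)/(k/q^7)=1/q$. Also, $f$ meets a class of $\gamma$ other than $c$ with probability at most $d/G$. Outside these two events, no pair involving $c$ violates condition 3. All relevant cells are then correct, and only $f$ can contribute to their entries at $c$. This proves (a).

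(b) Each tag uses its own nonzero entry in a cell with $r=1$. Hence a pair $(\gamma,\kappa_0)$ yields at most $7q^3$ tags, and the total is at most $7q^3Gk/q^7=7kd$.

There are $Rkd/q^2$ cells, of which $O(kd/q^4)$ are incorrect in expectation. So the pairs $(\gamma,\kappa_0)$ that have an incorrect cell yield $O(kd/q)$ tags in expectation.

It remains to count the false tags that line 6 would produce from the exact vectors $z$. Fix $c$, and condition on its group and on the prefix rows of that group's key map. Suppose $m$ members of $S_c$ have prefix $\kappa_0$. If $m\le1$, no false tag arises. If $m\ge2$, fix two of them. With probability at least $1-2m/q$, each of the two has a part $\kappa_1$ shared with none of the other $m-1$. Then two cells report nonzero entries and no tag is output. Summing $2m/q$ over $c$ and $\kappa_0$ gives at most $2kd/q$.

**Sample complexity:** There are $RG$ hash maps, each with $k/q^6$ buckets and $O(q^2(1+\log N/\log q))$ shifts. ∎

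### 3.4 Label recovery

The first stage of the algorithm finds the coefficients and their labels. Lemma 3 would use order $k\log k$ samples for this, which is too many when $d$ is small. Instead, we let different coordinates of a frequency reveal different parts of its label. A *random partition* assigns each coordinate independently and uniformly to a class.

**Lemma 7.** *Fix a label map $\lambda$ with $\ell\le4\log k+22d\log q_0$ rows. All pairs $(\lambda f,a_f)$ can be recovered from $O(kd\log 2d)$ non-adaptive samples with probability $49/50-o(1)$.*

*Proof.* Suppose first that $k^{\delta/(10d)}<\log^3k$. Then $\log k=O(d\log\log k)$, so $d\ge\sqrt{\log k}$ and $\ell=O(d\log d)$. Apply Lemma 3 to $x_\lambda$.

Otherwise $\log q_0\le\delta\log k/(5d)$. This gives $22d\log q_0\le\frac14\log k$ and $\ell\le5\log k$. For each $j=0,\dots,J$, run Tag at scale $q_j$ on a random partition into $q_j^{10}$ classes, with $R=8+\lceil96/\delta\rceil$. By (2), this takes $O(kd\log 2d)$ samples.

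All key maps in these runs share their first $\log k+\log q_0$ rows, which are uniformly random. We call the corresponding key bits the *short label*. All other rows are independent and uniform. Each key map at scale $q_j$ has at least $(96/\delta)\log q_j$ such private rows.

For each short label, collect its tags and solve their equations $\rho_\gamma z=\text{key}$ together. If there is a unique solution $z$, output $z$ with the value of the first tag.

Call $f$ *settled* if no other frequency and no false tag has its short label, and the key maps of its output true tags jointly have rank $\ell$. A settled frequency is output correctly. Every other output uses the short label of an unsettled frequency or of a false tag. So the number of wrong coefficients is at most twice the number of unsettled frequencies plus the number of false tags.

*Most frequencies contain enough rare coordinates.* Let $k_i$ be the number of frequencies containing $i$, and put $p_i=k_i/(kd)+1/n$. Since $\sum_ip_i\le2$,
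$$\sum_{f\in S}\prod_{i\in f}p_i\le\prod_i(1+p_i)\le e^2.$$
Hence all but $e^2\sqrt k$ frequencies satisfy
$$\sum_{i\in f}\log(1/p_i)\ge\tfrac12\log k.\tag{5}$$

Call $i$ *usable* if $k_i\le k/q_0^9$. For usable $i$, let $j(i)$ be the largest $j\le J$ with $k_i\le k/q_j^9$. For $i\in f$ there are three cases:

- If $i$ is not usable, then $1/p_i\le dq_0^9\le q_0^{10}$.
- If $j(i)<J$, then $1/p_i\le dq_{j(i)}^{18}\le q_{j(i)}^{4/\delta}$.
- If $j(i)=J$, then $1/p_i\le\min\{kd,n\}\le\mu^2\le q_J^{4/\delta}$.

The unusable coordinates contribute at most $\frac14\log k$ to (5). Thus (5) implies
$$\sum_{i\in f\text{ usable}}\log q_{j(i)}\ge\frac\delta{16}\log k.\tag{6}$$

*Such frequencies are usually settled.* Fix $f$ satisfying (6) and a usable $i\in f$, and consider the run at scale $q=q_{j(i)}$. The sum of $k_{i'}$ over the other coordinates in the class of $i$ has mean at most $kd/q^{10}$. Since $k_i\le k/(2q^8)$, Markov's inequality shows that this class is light with probability at least $1-2d/q^2$. Another coordinate of $f$ falls in the group of $i$ with probability at most $d(q^{-10}+1/G)$. If none does, then $f$ meets the class of $i$.

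By Lemma 6(a), with probability $1-O(d/q_0)$ the usable coordinates of $f$ all produce true tags, and these belong to distinct key maps. Which maps they belong to depends only on the partitions and the groups. By (6), these maps have at least $6\log k\ge\ell+\log k$ private rows in total. Those rows have rank less than $\ell$ with probability at most $1/k$.

Another frequency shares the short label of $f$ with probability at most $1/q_0$. A false tag affects at most one frequency whose short label is unique. With Lemma 6(b), the expected number of wrong coefficients is therefore
$$O(\sqrt k+kd/q_0)=O(k/\log^2k).$$
It is at most $k/\log k$ with probability $1-o(1)$. Apply Lemma 3 to $x_\lambda$ minus the estimate, with $s=\lceil k/\log k\rceil$. This takes $O(k)$ further samples. ∎

### 3.5 Column recovery

The decoder can now refer to each frequency by its label. It remains to find which frequencies contain each coordinate.

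**Lemma 8** (Columns). *Fix a label map $\lambda$ with $O(\log k)$ rows, and suppose the decoder knows the pairs $(\lambda f,a_f)$. Fix a partition into $N$ classes, where $q^4\le N\le n$ and $M:=\min\{N,k\}\le q^{2/\delta}$. Using $O(kd(1+\log N/\log q))$ non-adaptive samples, one can report a subset of $S$ for each class so that, with probability $1-O(1/q)$, every light class receives its true column.*

*Proof.* Run Tag independently $T$ times with $R=1$, where $T$ is a large odd constant. In each run, use one uniform key map for all groups. A run votes for $f\in S_c$ if it outputs a tag with class $c$ and the prefix of $f$. Take the majority vote for each pair $(f,c)$.

For light $c$, let $p_{f,c}$ be the probability that one run votes incorrectly. Lemma 6(a) gives $p_{f,c}\le q^{-1/2}$, since $q$ is large. There are at most $kd$ pairs with $f\in S_c$, and a run casts at most $7k^2d$ positive votes. Hence
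$$\sum_{f,\ c\text{ light}}p_{f,c}\le\min\{kN,\,8k^2d\}\le kM^2.$$
The majority errs on $(f,c)$ with probability at most
$$2^Tp_{f,c}^{T/2}\le2^Tq^{-(T-2)/4}p_{f,c}\le\frac{p_{f,c}}{qM^4},$$
if $T$ is large enough in terms of $\delta$. By Markov's inequality, with probability at least $1-1/q$ there are fewer than $k/M^2$ errors in all light classes together. If $M^2\ge k$, there are none.

Otherwise $N=M<\sqrt k$. Two samples of $x$ give one sample of
$$\tfrac12\left(x(\lambda^\top t)-x(\lambda^\top t+\mathbf 1_{V_c})\right)=\sum_{f\in S_c}a_f\chi_{\lambda f}(t).$$
Subtract the terms selected by the vote. For light $c$, the remaining frequencies are exactly the labels on which the vote erred. Find them by Lemma 3 with $s=\lceil k/N^2\rceil$ and failure probability $k^{-2}$, and correct the vote. Doing this for all classes takes $O(Ns\log^2k)=O(k)$ samples.

The decoder skips this correction for classes with more than $2k/q^8$ selected terms. On the event above, no light class is skipped. ∎

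The decoder cannot tell from Lemma 8 alone which classes are light, because cancellation can make a large column appear small. The next lemma resolves this. It is the step that needs the gap between $d$ and $\log k$.

A *hypothesis* assigns a vector $\tilde f\in\mathbb F_2^n$ to each $f\in S$. Equivalently, it assigns a column to each coordinate. Its *error set* is
$$U=\{i:\tilde f_i\ne f_i\text{ for some }f\in S\}.$$
We find $U$ by simulating noisy group tests, which we decode by the usual counting rule [4].

**Lemma 9** (Test). *Fix a hypothesis with $|U|\le u:=q_J^{10}$. Let $\sigma$ be a uniform linear map with $b=\lceil(1-\varepsilon/2)\log k\rceil$ rows, and suppose the decoder knows the triples $(\tilde f,\sigma f,a_f)$. Then $U$ can be found with probability $1-O(k^{-\varepsilon/4}+1/n)$ from $O(k^{1-\varepsilon/4}\log n)$ samples. The sample points do not depend on the hypothesis.*

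*Proof.* Draw $w\subseteq[n]$ by including each coordinate independently with probability $1/(10u)$. Sample $x(\sigma^\top t+w)$ for all $t\in\mathbb F_2^b$. Call $w$ *positive* if some sample differs from the prediction $\sum_fa_f\chi_{\tilde f}(w)\chi_{\sigma f}(t)$. The difference is $E_w(\sigma^\top t)$, where
$$E_w=\sum_{f\in S}a_f\big(\chi_f(w)-\chi_{\tilde f}(w)\big)\chi_f.$$
This function has degree at most $d$. It is zero if $w\cap U=\emptyset$, and nonzero if $|w\cap U|=1$.

A nonzero function of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the cube [15, Lemma 3.5]. The points $\sigma^\top t$ with $t\ne0$ are uniform and pairwise independent. By Chebyshev's inequality, a fixed nonzero $E_w$ vanishes on all of them with probability at most $2^d/(2^b-1)\le2k^{-\varepsilon/2}$.

Apply Markov's inequality and a union bound over $U$. With probability at least $1-20uk^{-\varepsilon/2}$, the map $\sigma$ satisfies
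$$\Pr_w\big[w\text{ is positive}\mid w\cap U=\{i\}\big]\ge0.9\quad\text{for all }i\in U.$$
Fix such a $\sigma$. Given $i\in w$, the probability that $w$ is positive is at least $0.81$ if $i\in U$, and at most $0.1$ otherwise.

Draw $m=\Theta(u\log n)$ independent sets $w$. Report the coordinates that lie in at least $0.4\,m/(10u)$ positive sets. By Chernoff bounds, all $n$ decisions are correct with probability at least $1-1/n$. The stated bounds follow from $u\le k^{\varepsilon/20}$. ∎

### 3.6 Exact Fourier recovery

We need one more operation, **Repair**. It takes a hypothesis, its error set $U$, and a reported column for each class of a partition. Consider each $i\in U$ that is the only member of $U$ in its class. Repair replaces the column of $i$ by the symmetric difference of the reported class column and the hypothesized columns of all other coordinates in the class. If the reported column is true, the column of $i$ becomes true. Coordinates outside $U$ are unchanged.

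We also use binary BCH codes [14]. For $N$ a power of two, they give a matrix $H$ with $N$ columns and at most $d(\log N+1)$ rows. Any $y\in\mathbb F_2^N$ of weight at most $d$ can be computed from $Hy$ in time $O(dN+d^2)$ field operations. BCH syndromes have been used to locate low degree frequencies before, for example in [12].

**Algorithm 2: MultiscaleSHT**

**input:** oracle access to $x$, and the parameters $n,k,d,\varepsilon$.

**output:** the frequencies and coefficients of $x$.

1. Draw uniform linear maps $\lambda_1$ with $3\log k$ rows and $\sigma$ with $\lceil(1-\varepsilon/2)\log k\rceil$ rows.
2. Draw a random partition $\Pi$ into $q_0^{21}$ classes. Let $\pi f$ be the indicator vector of the classes met by $f$, and let $H$ be the BCH matrix of this length.
3. Apply Lemma 7 with $\lambda=(\lambda_1,\sigma,H\pi)$.
4. Run Columns with $\lambda_1$, scale $q_J$, and the partition into singletons. Take its output as the hypothesis.
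5. For $j=J-1,\dots,0$:
   - Find $U$ by Test.
   - Run Columns with $\lambda_1$, scale $q_j$, and a fresh random partition into $q_j^{41}$ classes.
   - Apply Repair.
6. Find $U$ by Test. Decode each $\pi f$ from $H\pi f$ to obtain the columns of $\Pi$, and apply Repair.
7. Return the pairs $(\tilde f,a_f)$.

Every subroutine chooses its sample points from the parameters and random coins alone. All samples can therefore be taken before decoding begins.

**Proof of Theorem 1:** The map $\lambda_1$ is injective on $S$ with probability at least $1-1/k$. Fix such a map. The map $\lambda$ satisfies the row bound of Lemma 7. By (2), every call to Columns satisfies the conditions of Lemma 8.

Consider the *ideal run*, in which line 3 returns the true pairs and every call to Test returns the true error set. Up to the last Repair, its hypotheses depend only on $x$, $\lambda_1$, the partitions of line 5, and the coins of Columns. In particular, they are independent of $\sigma$, of $\Pi$, and of the coins of Test.

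If line 4 succeeds, only heavy coordinates are wrong, so $|U|\le q_J^{10}$ by (4). Suppose iteration $j$ starts with $|U|\le q_{j+1}^{10}=q_j^{20}$. Its partition separates the members of $U$ with probability at least $1-1/q_j$. If it does and Columns succeeds, Repair leaves at most one wrong coordinate in each heavy class, and none elsewhere. Then $|U|\le q_j^{10}$ by (4).

By induction, line 6 starts with $|U|\le q_0^{10}$. The partition $\Pi$ separates this set with probability at least $1-1/q_0$. Since $|\pi f|\le d$, all columns of $\Pi$ are decoded correctly, and the last Repair removes every error. The ideal run thus fails with probability $O(\sum_j1/q_j)=o(1)$.

The real run agrees with the ideal run unless line 3 fails or Test fails on one of the $J+1$ ideal hypotheses. By the independence noted above, Lemma 9 applies to each of these hypotheses as long as the ideal run has not failed. The total failure probability is at most
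$$\frac1{50}+o(1)+(J+1)\cdot O(k^{-\varepsilon/4}+1/n)\le\frac1{10}.$$

**Sample complexity:** Line 3 uses $O(kd\log 2d)$ samples. Line 4 uses
$$O\big(kd(1+\log n/\log\mu)\big)=O\big(kd(1+\log n/\log k)\big).$$
Each of the other $J=O(\log 2d)$ calls to Columns uses $O(kd)$ samples. All calls to Test together use $O(k\log n/\log k)$. The total $Q$ is as claimed.

**Runtime:** We use that $q_J\le\mu^{1/200}$ and that $n$ exceeds a large fixed power of $\log k$.

- Forming all hash matrices takes $n\sqrt k\,\mathrm{polylog}\,k$ time. Listing the sample points in Gray code order and computing the Hadamard transforms takes $O(nQ)$.
- Decoding the cells of one call to Tag takes $O(kdq^2\log N)$.
- The votes in one call to Columns take $O(kN\log k)$, by searching the sorted tags. Its corrections take $O(N(k/q^8)\log^5k)=O(kN)$. Here $N=n$ in line 4, and $N\le\sqrt n$ in line 5.
- One call to Test takes $O((nu+ku^2)\log n)$, because $|\tilde f|\le d+u$ in a successful run. One Repair takes $O(kn)$.
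- The linear systems, the other uses of Lemma 3, and the BCH decoding take $k\sqrt n\,\mathrm{polylog}\,k$.

Since $d\le\log k$ and $\log\log k\le\log n$, the total is $O(kn\log k\log n)$. We abort any run that exceeds this bound. ∎

## 4 Lower Bounds

**Proof of Theorem 2:** In each part we choose a distribution on inputs. By averaging, we may fix the coins of the algorithm so that it succeeds with probability $9/10$ under this distribution.

(a) Choose $k$ of the $P$ frequencies uniformly and give them coefficient $1$. A sample takes at most $k+1$ values. Therefore
$$(k+1)^Q\ge0.9\binom Pk\ge0.9\,P^{k/2}\ge0.9\,(n/d)^{dk/2}.$$

(b) Haviv and Regev [11] use indicators of affine subspaces as hard instances when the degree is unrestricted. To respect the degree bound, we hide a parity inside a subcube. Let $s=\lfloor\log k\rfloor$ and write points as $(y,z)\in\mathbb F_2^s\times\mathbb F_2^{n-s}$. Choose $y_0$ uniformly. Choose $g$ uniformly among the $M$ vectors in $\mathbb F_2^{n-s}$ of weight at most $d-s$. Put
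$$x(y,z)=2^s\,\mathbf 1[y=y_0]\,\chi_g(z)=\sum_{e\in\mathbb F_2^s}\chi_e(y_0)\,\chi_{(e,g)}(y,z).$$
This function has $2^s\le k$ frequencies, each of weight at most $d$.

The sample points are fixed. For at least half of the values of $y_0$, at most $2Q/2^s$ of them have $y=y_0$. For some such $y_0$, the algorithm succeeds with probability at least $0.8$ over $g$.

Samples with $y\ne y_0$ return $0$, and the others return $\pm2^s$. Hence $2^{2Q/2^s}\ge0.8M$. Since $M\ge2$, this gives
$$Q\ge\frac k4\log(0.8M)\ge\frac k8\log M.$$
Finally,
$$M\ge\max\{2,\,n/d\}^{d-s}\ge(2n/d)^{(d-s)/2},\qquad d-s\ge\frac{\varepsilon d}{1+\varepsilon}.$$
Thus $Q=\Omega(kd\log(2n/d))$. ∎
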